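\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Small Gradients and Certified Active Sets in Variational Inequalities with Discrete Total Variation}
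\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small a nonzero discrete gradient can be in the solution of a variational inequality with isotropic total variation. With $n$ unknowns it can be below $2^{-2^n}$ for very simple data. We prove that it is nevertheless bounded below by a multiple of the $n$-th power of the distance from the control to the nondifferentiability set of the solution operator, when that distance is at most one. We also prove that the controls in a bounded set which produce a nonzero gradient below $\delta$ have volume $O(\delta\log^{n-1}(1/\delta))$. Both estimates are sharp, and neither needs a constraint qualification. As a consequence, the directional derivative predicts the next active set at almost every point of nondifferentiability. Moreover, for a randomly perturbed control, the exact active set can be computed and certified with an expected number of bit operations that is polynomial in the input length and in the logarithm of the inverse noise level.
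\end{abstract}

\section{Introduction}
This paper deals with variational inequalities (VI) of the second kind whose nonsmooth term is the discrete isotropic total variation (TV), that is, a sum $\sum_j|K_jy|$ of Euclidean norms. The indices at which the discrete gradient $K_jy$ vanishes form the active set. They describe the rigid zones of a Bingham fluid, the flat regions of a denoised image, and the fused pairs in sum-of-norms clustering.

For the $\ell^1$-norm of the state, sensitivity and stationarity were analyzed by De los Reyes and Meyer \cite{DM}, and a convergent trust-region method was given in \cite{CDM}. The discrete TV was treated by De los Reyes \cite{D}. He proved that the solution operator $S:u\mapsto y$ is directionally differentiable, described the derivative by a VI of the first kind, and proposed a test for Fr\'echet differentiability. The derivative, the test and the adjoint equation all take the exact active set as an input. In addition, the linearized and adjoint equations have the reciprocals $1/|K_jy|$ of the remaining gradients as coefficients. This raises a question that, to our knowledge, has not been studied: \emph{how small can a nonzero gradient be?}

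The closest results leave this size undetermined. Vaiter et al.\ \cite{VDFPD} show that the active set is locally constant outside a null set of data; see \cite{BDL} for general semialgebraic convex programs. Jiang and Vavasis \cite{JV} certify the clusters in sum-of-norms clustering, with a guarantee of finite termination. Identification bounds for second-order cone programs \cite{TW} are expressed through condition numbers that involve the unknown size of the nonzero blocks. Probabilistic bounds are available for linear programs \cite{ST}, but curved constraints allow repeated squaring \cite{PT}, which produces doubly exponentially small quantities on open sets of data (Remark~\ref{rem:socp}).

Repeated squaring also occurs for the TV (Example~\ref{ex:chain}). Our main result shows that here it is confined to a very small set of controls: up to constants, the lower tail of the smallest nonzero gradient is no heavier than that of \emph{a product of $n$ independent uniform random variables}. The proof writes the Euclidean norm as an average of absolute values of linear forms. A classical formula for zonoids \cite{Sch} then represents the distribution of the state as a mixture of Lebesgue measures on random subspaces. On these subspaces, small gradients are governed by determinants that are linear in each random direction, and this excludes higher powers.

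A second aim is to turn the test of \cite{D} into a finite procedure with a complexity bound. As in Renegar's theory \cite{Ren}, the relevant parameter is the distance to ill-posedness, here the distance $\rho(u)$ from $u$ to the set where $S$ is not differentiable.

Our contributions are the following.
\begin{itemize}
\item[i)] Every nonzero gradient is at least $\min\{1,\rho(u)/C_0\}^n$, with an explicit constant $C_0$. The exponent $n$ is optimal (Theorem~\ref{thm:dist}).
\item[ii)] In a bounded set, the controls with a nonzero gradient below $\delta$ have volume $O(\delta\log^{n-1}(1/\delta))$. Both exponents are optimal (Theorems~\ref{thm:main} and~\ref{thm:lower}). Even for centered differences on a square grid, the power of the logarithm grows linearly with the number of nodes (Proposition~\ref{prop:grid}).
\item[iii)] At almost every point of a manifold of codimension $k$, and in almost every direction, gradients that leave zero do so with order at most $k$. This is optimal for each $k$ (Theorem~\ref{thm:order}). For $k=1$ it means that the directional derivative determines the next active set.
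\item[iv)] The exact active set is certified with a number of bit operations polynomial in the input length and $\log(2+1/\rho(u))$. Under uniform noise of size $\sigma$, the expected number is polynomial in the input length and $\log(1/\sigma)$ (Theorems~\ref{thm:alg} and~\ref{thm:smoothed}).
\end{itemize}

Section~2 relates small gradients to the distance $\rho$. The distribution of the state is computed in Section~3, and the volume estimate and its consequences follow in Section~4. Section~5 contains the algorithm, and Section~6 treats the grid discretization of the Bingham problem.

\section{Margins and distance to nondifferentiability}
Let $A\in\R^{n\times n}$ be symmetric positive definite with smallest eigenvalue $\alpha$, and let $K_1,\dots,K_m\in\R^{d\times n}$ be arbitrary. In the notation of \cite{D}, $K_jy=(\mathbb Ky)_j$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\kappa:=\max\{1,\|K_1\|,\dots,\|K_m\|\}$. For a control $u\in\R^n$, the state $y=S(u)$ solves
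\begin{equation}\label{eq:vi}
\dual{Ay}{v-y}+\sum_{j=1}^m\big(|K_jv|-|K_jy|\big)\ge\dual{u}{v-y}\qquad\forall\,v\in\R^n.
\end{equation}
Equivalently, it minimizes $E_u(y):=\frac12\dual{y}{Ay}-\dual uy+\sum_j|K_jy|$. The operator $S$ is Lipschitz with constant $1/\alpha$, and $S(0)=0$. Moreover, $y=S(u)$ if and only if there is a \emph{slack variable} $q=(q_1,\dots,q_m)$ with
\begin{equation}\label{eq:kkt}
Ay+\sum_{j=1}^mK_j^\top q_j=u,\qquad \dual{q_j}{K_jy}=|K_jy|,\qquad |q_j|\le1\quad(j=1,\dots,m);
\end{equation}
see \cite[Section~2]{D}. The active set is $\Ac(y):=\{j:K_jy=0\}$, and $\II(y)$ is its complement. For an index set $T$ put
\[
V_T:=\{v:K_jv=0\ \ \forall j\in T\},\qquad Z_T:=\Big\{\sum_{j\in T}K_j^\top q_j:|q_j|\le1\Big\}.
\]
The set $Z_T$ is compact, convex and symmetric, and it spans $V_T^\perp$. System \eqref{eq:kkt} says that
\begin{equation}\label{eq:fiber}
S^{-1}(y)=\Theta(y)+Z_{\Ac(y)},\qquad\text{where}\quad \Theta(y):=Ay+\sum_{j\in\II(y)}K_j^\top\frac{K_jy}{|K_jy|}.
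\end{equation}
With $y=S(u)$, we define the \emph{gradient margin} and the \emph{slack margin} by
\[
\gamma(u):=\min\Big\{1,\min_{j\in\II(y)}|K_jy|\Big\},\qquad
\mu(u):=1-\min\{\lambda\ge0:u-\Theta(y)\in\lambda Z_{\Ac(y)}\}.
\]
A minimum over the empty set is $+\infty$. Thus $1-\mu(u)$ is the least value of $\max_{j\in\Ac(y)}|q_j|$ among all slack variables, and $\mu(u)>0$ is the strict complementarity condition tested in \cite[Algorithm~1]{D}. Finally, let $\NN$ be the set where $S$ is not Fr\'echet differentiable, and let $\rho(u):=\dist(u,\NN)$.

The following example will show that our estimates are sharp.

\begin{example}\label{ex:chain}
Let $A=I$, $d=2$, $m=n$ and $K_iy=(y_i,y_{i+1})$, with $y_{n+1}:=0$. The equation in \eqref{eq:kkt} reads $y_i+q_{i,1}+q_{i-1,2}=u_i$, with $q_{0,2}:=0$. Assume that $u_i\ge1$ for all $i$ and that $u_n>1$.

We claim that all $y_i$ are positive. They are nonnegative, because replacing them by their moduli does not increase $E_u$. Suppose that $i$ is the first index with $y_i=0$. Then $q_{i-1,2}=0$, so $q_{i,1}=u_i$. This forces $u_i=1$ and $q_i=(1,0)$, hence $y_{i+1}=0$ and $q_{i,2}=0$. Repeating the argument leads to $u_n=1$, a contradiction.

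Put $s_1:=y_1$, $s_i:=q_{i-1,2}$ for $2\le i\le n$, and $s_{n+1}:=0$. Since $q_{i,1}=(1-s_{i+1}^2)^{1/2}\ge1-s_{i+1}^2$,
\begin{equation}\label{eq:rec}
0<s_i\le u_i-1+s_{i+1}^2\qquad(i=1,\dots,n).
\end{equation}
If also $u_i\le5/4$ for all $i$, then $s_i\le1/2$ by backward induction, and $y_i/y_{i-1}=s_i(1-s_i^2)^{-1/2}\le2s_i$ for $i\ge2$. Therefore
\begin{equation}\label{eq:prod}
0<\gamma(u)\le|K_ny|=y_n\le s_1\prod_{i=2}^n(2s_i).
\end{equation}
For $u=(1,\dots,1,5/4)$ this gives $\gamma(u)\le2^{-2^n}$. If $1<u_i\le1+t$ for all $i$, with $t\le1/4$, then $s_i\le2t$ and $\gamma(u)\le(4t)^n$.
\end{example}

\begin{lemma}\label{lem:chi}
There is $\chi\ge1$ such that, for all index sets $T$, all $v\in\R^n$ and all $w\in V_T^\perp$,
\[
\dist(v,V_T)\le\chi\max_{j\in T}|K_jv|\qquad\text{and}\qquad w\in\chi|w|\,Z_T.
\]
If the $K_j$ have integer entries, one may take $\chi=(\sqrt n\,\kappa)^n$.
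\end{lemma}

\begin{proof}
We may assume $V_T\ne\R^n$. Form a matrix $M$ from a maximal independent family of rows of the $K_j$, $j\in T$, and let $\varsigma>0$ be its smallest singular value. It has at most $n$ rows, so $\dist(v,V_T)\le|Mv|/\varsigma\le\sqrt n\max_{j\in T}|K_jv|/\varsigma$. Also $w=M^\top p$ with $|p|\le|w|/\varsigma$. In the integer case, $\det(MM^\top)\ge1$ and $\|M\|\le\sqrt n\,\kappa$ give $\varsigma\ge(\sqrt n\,\kappa)^{1-n}$.
\end{proof}

From now on we fix a constant
\[
C_0\ge\chi\,(1+\alpha^{-1})\,(1+\|A\|+2m\kappa^2).
\]
We shall use the elementary inequality
\begin{equation}\label{eq:unit}
\Big|\frac{a}{|a|}-\frac{b}{|b|}\Big|\le\frac{2|a-b|}{|a|}\qquad(a,b\ne0).
\end{equation}
For $y=S(u)$ and any $y'$ with $\Ac(y')=\Ac(y)$, it yields
\begin{equation}\label{eq:theta}
|\Theta(y')-\Theta(y)|\le(\|A\|+2m\kappa^2)\,|y'-y|/\gamma(u).
\end{equation}

\begin{lemma}\label{lem:stable}
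If $|u'-u|<\gamma(u)\mu(u)/C_0$, then $\Ac(S(u'))=\Ac(S(u))$ and $\mu(u')>0$.
\end{lemma}

\begin{proof}
Let $y=S(u)$, $T=\Ac(y)$ and $w=u-\Theta(y)$. Let $y'$ minimize $E_{u'}$ over $V_T$. Since $y$ minimizes $E_u$ over $V_T$, we have $|y'-y|\le|u'-u|/\alpha<\gamma(u)/\kappa$. Hence $\Ac(y')=T$, and optimality on $V_T$ gives $w':=u'-\Theta(y')\in V_T^\perp$. By \eqref{eq:theta},
\[
\chi|w'-w|\le C_0|u'-u|/\gamma(u)<\mu(u).
\]
As $w\in(1-\mu(u))Z_T$, Lemma~\ref{lem:chi} shows that $w'\in\lambda Z_T$ for some $\lambda<1$. By \eqref{eq:fiber}, $y'=S(u')$ and $\mu(u')>0$.
\end{proof}

We denote the Hessian of the inactive terms by
\[
H(y):=\sum_{j\in\II(y)}\frac1{|K_jy|}K_j^\top\Big(I-\frac{(K_jy)(K_jy)^\top}{|K_jy|^2}\Big)K_j .
\]
It is shown in \cite[Section~2]{D} that strict complementarity implies differentiability. We need the converse as well.

\begin{proposition}\label{prop:N}
It holds that $\NN=\{u:\mu(u)=0\}$. For $u\notin\NN$, the active set is constant on the open ball of radius $\rho(u)$ about $u$. With $y=S(u)$ and $V=V_{\Ac(y)}$, the derivative $\eta=S'(u)h$ is then given by
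\begin{equation}\label{eq:der}
\eta\in V,\qquad\dual{(A+H(y))\eta}{v}=\dual hv\quad\forall\,v\in V.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu(u)>0$. By Lemma~\ref{lem:stable}, for $u'$ near $u$ the state $y'$ has the same active set as $y$, and it satisfies $\Theta(y')-u'\in V^\perp$. The implicit function theorem on $V$ gives differentiability and \eqref{eq:der}.

Let $\mu(u)=0$, and let $q$ be a slack variable. Then $w=u-\Theta(y)$ is a boundary point of $Z_{\Ac(y)}$ relative to $V^\perp$. Choose an outer normal $v_0\in V^\perp\setminus\{0\}$ at $w$. It satisfies $\dual w{v_0}=\sum_{j\in\Ac(y)}|K_jv_0|$, so $\dual{q_j}{K_jv_0}=|K_jv_0|$ for all $j\in\Ac(y)$. Now let $v=v_0$ or $v\in V$. Keep $q_j$ for $j\in\Ac(y)$, and use the normalized vectors $K_j(y+tv)$ for $j\in\II(y)$. Then \eqref{eq:kkt} shows that $y+tv=S(u_t)$ for small $t\ge0$, where $u_t$ is a smooth curve starting at $u$. If $S'(u)$ existed, its range would thus contain $V$ and $v_0$. Its kernel would contain $V^\perp$, since $S$ is constant on the convex set \eqref{eq:fiber}. This contradicts the rank-nullity theorem.

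Finally, Lemma~\ref{lem:stable} shows that the active set is locally constant outside $\NN$, and balls are connected.
\end{proof}

The next proof looks for gaps between the sizes of the gradients, an idea familiar from layered interior point methods \cite{VY}. Gradients below a wide gap can be removed by a small change of the control.

\begin{theorem}\label{thm:dist}
For every $u\in\R^n$, with $\hat\rho:=\min\{1,\rho(u)/C_0\}$,
\[
\gamma(u)\ge\hat\rho^{\,n},\qquad\mu(u)\ge\hat\rho,\qquad\rho(u)\ge\gamma(u)\mu(u)/C_0.
\]
The exponent $n$ cannot be lowered, whatever the constant.
\end{theorem}

\begin{proof}
The third inequality follows from Lemma~\ref{lem:stable} and Proposition~\ref{prop:N}. For the other two we may assume $\rho(u)>0$. Let $y=S(u)$, with slack variable $q$. If $\mu=\mu(u)<1$, then $\Theta(y)+(u-\Theta(y))/(1-\mu)$ lies in $\NN$, at distance at most $m\kappa\mu$ from $u$. This proves the second inequality.

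For the first, put $W_0:=V_{\Ac(y)}$. Given the subspace $W_i$, let
\[
J_i:=\{j:K_j\text{ does not vanish on }W_i\},\qquad g_i:=\min_{j\in J_i}|K_jy|.
\]
If $J_i\neq\emptyset$, choose $j_i$ attaining the minimum and put $W_{i+1}:=W_i\cap\ker K_{j_i}$. The dimension drops at every step, so $J_k=\emptyset$ for some $k\le n$. Moreover, $J_0=\II(y)$ and $0<g_0\le g_1\le\dots\le g_k=\infty$.

Fix $i<k$, and let $y'$ be the orthogonal projection of $y$ onto $W_{i+1}=V_{\Ac(y)\cup\{j_0,\dots,j_i\}}$. Then $\II(y')\subset J_{i+1}$, and $|y'-y|\le\chi g_i$ by Lemma~\ref{lem:chi}. Put $q_j':=K_jy'/|K_jy'|$ for $j\in\II(y')$ and $q_j':=q_j$ otherwise. By \eqref{eq:kkt}, $y'=S(u')$ for $u':=Ay'+\sum_jK_j^\top q'_j$. The index $j_i$ is active for $y'$ and inactive for $y$. Proposition~\ref{prop:N} and \eqref{eq:unit} therefore give
\[
\rho(u)\le|u'-u|\le\chi g_i\Big(\|A\|+\frac{2m\kappa^2}{g_{i+1}}\Big)\le\frac{C_0\,g_i}{\min\{1,g_{i+1}\}}.
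\]
Thus $\min\{1,g_i\}\ge\hat\rho\min\{1,g_{i+1}\}$, and $\gamma(u)=\min\{1,g_0\}\ge\hat\rho^{\,k}\ge\hat\rho^{\,n}$.

In Example~\ref{ex:chain}, the active set is empty whenever all $u_i>1$. For $u=(1+t,\dots,1+t)$ with $t\le1/4$ we thus have $\rho(u)\ge t$, while $\gamma(u)\le(4t)^n$.
\end{proof}

\section{Distribution of the state}
We now compute the image of Lebesgue measure under $S$. Integrals over a subspace $V$ refer to its own Lebesgue measure, and $\det_VB$ is the determinant of the quadratic form $B$ restricted to $V$, in an orthonormal basis. For $V=\{0\}$, the measure is the unit point mass and the determinant is one. Put $\Sigma_T:=\{y:\Ac(y)=T\}$. If this set is not empty, it is the complement in $V_T$ of finitely many proper subspaces.

\begin{lemma}\label{lem:strata}
Let $\Sigma_T\ne\emptyset$. The map $(y,w)\mapsto\Theta(y)+w$ is a bijection from $\Sigma_T\times Z_T$ onto $S^{-1}(\Sigma_T)$, with Jacobian determinant $\det_{V_T}(A+H(y))$. Consequently, for every Borel function $F\ge0$,
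\begin{equation}\label{eq:strata}
\int_{\R^n}F(S(u))\,du=\sum_{T:\,\Sigma_T\ne\emptyset}|Z_T|\int_{\Sigma_T}F(y)\,{\det}_{V_T}(A+H(y))\,dy,
\end{equation}
where $|Z_T|>0$ is the volume of $Z_T$ in $V_T^\perp$.
\end{lemma}

\begin{proof}
Bijectivity follows from \eqref{eq:fiber}. The map is smooth on $\Sigma_T\times V_T^\perp$. With respect to $\R^n=V_T\oplus V_T^\perp$, its derivative is block triangular, and the diagonal blocks are the compression of $A+H(y)$ to $V_T$ and the identity. Now change variables and sum over $T$.
\end{proof}

The Jacobian does not depend on $w$. This already settles the slack margin, with a constant that is polynomial in the dimensions.

\begin{corollary}\label{cor:mu}
If $u$ is uniformly distributed on $u_0+[-\sigma,\sigma]^n$, then $\PP(\mu(u)<\ep)\le n(1+m\kappa/\sigma)\,\ep$ for all $\ep>0$.
\end{corollary}

\begin{proof}
We may assume that the bound is less than one. The map $\Theta(y)+w\mapsto\Theta(y)+(1-\ep)w$ is injective, moves points by at most $\ep m\kappa$, and takes values in $\{\mu\ge\ep\}$. By Lemma~\ref{lem:strata}, it multiplies volumes by at least $(1-\ep)^n$. Applying it to the concentric cube with half side $\sigma-\ep m\kappa$ gives $\PP(\mu(u)\ge\ep)\ge(1-\ep)^n(1-\ep m\kappa/\sigma)^n$. Bernoulli's inequality finishes the proof.
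\end{proof}

The gradient margin is harder, because the density in \eqref{eq:strata} may blow up exactly where gradients are small. We therefore rewrite the formula. Let $\theta$ be uniformly distributed on the unit sphere of $\R^d$, let $\theta^{(1)}$ be its first coordinate, and put $c_d:=\E|\theta^{(1)}|$. By rotational invariance,
\begin{equation}\label{eq:nu}
\sum_{j=1}^m|K_jy|=\int|\dual ay|\,d\nu(a),\qquad\text{where}\quad\nu:=\frac1{c_d}\sum_{j=1}^m\operatorname{law}(K_j^\top\theta).
\end{equation}
For a tuple $\mathbf a=(a_1,\dots,a_k)$ of vectors in $\R^n$, let $[\mathbf a]$ be the $k$-volume of the parallelepiped they span, with $[\mathbf a]=1$ for $k=0$. Let $\mathbf a^\perp$ be their orthogonal complement. We set
\[
\Phi_F(\mathbf a):=[\mathbf a]\;{\det}_{\mathbf a^\perp}A\int_{\mathbf a^\perp}F(y)\,dy
\]
for independent tuples, and $\Phi_F(\mathbf a):=0$ for dependent ones.

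For $A=I$, the next identity is a form of the local Steiner formula combined with the known expression for the area measures of a zonoid \cite[Sections~4.2 and~5.3]{Sch}. We include a direct proof.

\begin{theorem}\label{thm:law}
For every Borel function $F\ge0$,
\begin{equation}\label{eq:law}
\int_{\R^n}F(S(u))\,du=\sum_{k=0}^n\frac{2^k}{k!}\int\Phi_F\,d\nu^{\otimes k}.
\end{equation}
\end{theorem}

\begin{proof}
We prove \eqref{eq:law} for any finite measure $\nu$ of compact support, where $S$ is defined with the nonsmooth term $\int|\dual ay|\,d\nu(a)$.

First let $\nu=\sum_i\lambda_i\delta_{b_i}$ be a finite sum with $\lambda_i>0$. This is problem \eqref{eq:vi} with $d=1$ and $K_i=\lambda_ib_i^\top$, so $H=0$. The set $\Sigma_T$ is nonempty exactly when $T$ contains every $i$ with $b_i\in V_T^\perp$. With $k=\dim V_T^\perp$, the volume formula for zonotopes \cite{She} reads
\[
|Z_T|=\frac{2^k}{k!}\sum_{i_1,\dots,i_k\in T}\lambda_{i_1}\cdots\lambda_{i_k}\,[b_{i_1},\dots,b_{i_k}].
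\]
Each independent tuple occurs in this way for exactly one $T$, and its orthogonal complement is $V_T$. Thus \eqref{eq:strata} becomes \eqref{eq:law}.

In general, choose finitely supported measures $\nu_l\to\nu$ weakly, with the same mass as $\nu$ and with supports in a fixed ball. The nonsmooth terms have a common Lipschitz constant and converge locally uniformly. By strong convexity, the solution operators $S_l$ converge pointwise to $S$. Also $|u-AS_l(u)|$ is bounded uniformly in $u$ and $l$. For continuous $F$ of compact support, the left-hand sides of \eqref{eq:law} therefore converge by dominated convergence. For such $F$, the function $\Phi_F$ is continuous at independent tuples, and it is continuous at dependent ones because $|\Phi_F(\mathbf a)|\le C[\mathbf a]$. Hence the right-hand sides converge too. Both sides of \eqref{eq:law} are integrals of $F$ against Radon measures, which must then coincide.
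\end{proof}

\section{Small gradients}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put $\Lambda_k(\tau):=\PP(U_1\cdots U_k\le\tau)$. This quantity increases with $k$ and $\tau$. Since $-\log U_i$ is exponentially distributed,
\begin{equation}\label{eq:Lambda}
\Lambda_k(\tau)=\tau\sum_{i=0}^{k-1}\frac{\log^i(1/\tau)}{i!}\qquad(0<\tau\le1).
\end{equation}
A general polynomial of degree $k$ can be smaller than $\tau$ with probability of order $\tau^{1/k}$ \cite{CW}. For multilinear forms, a standard conditioning argument gives much more.

\begin{lemma}\label{lem:multi}
It holds that $c_d\ge1/(2\sqrt d)$. Moreover, let $\theta_1,\dots,\theta_k$ be independent copies of $\theta$, and let $p$ be a multilinear form on $(\R^d)^k$ with a coefficient of modulus at least $\omega$. Then, for every nonincreasing $\varphi:[0,\infty)\to[0,1]$,
\[
\E\,\varphi\big(|p(\theta_1,\dots,\theta_k)|\big)\le\E\,\varphi\big(\omega\,d^{-k/2}\,U_1\cdots U_k\big).
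\]
\end{lemma}

\begin{proof}
We have $\PP(|\theta^{(1)}|\le t)\le\sqrt d\,t$. This is trivial for $d=1$, and for $d=2$ it follows from $\frac2\pi\arcsin t\le t$. For $d\ge3$, the density of $|\theta^{(1)}|$ is at most $2\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt d$. So $|\theta^{(1)}|$ stochastically dominates $U_1/\sqrt d$, which gives the bound on $c_d$.

We now use induction on $k$, the case $k=0$ being trivial. Write $p=\dual{v(\theta_1,\dots,\theta_{k-1})}{\theta_k}$. Some component $p'$ of $v$ has a coefficient of modulus at least $\omega$. Given $\theta_1,\dots,\theta_{k-1}$, the variable $|p|$ is distributed as $|v|\,|\theta^{(1)}|$, and thus dominates $|p'|U_k/\sqrt d$. Apply the induction hypothesis to $p'$ and the function $x\mapsto\E\,\varphi(xU_k/\sqrt d)$.
\end{proof}

Stack $K_1,\dots,K_m$ into one matrix $K$ with $md$ rows. Let $\omega\in(0,1]$ be a lower bound for the moduli of its nonzero minors. For integer entries we take $\omega=1$. Put
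\[
G(R,\delta):=\{u\in\R^n:|S(u)|\le R,\ \gamma(u)\le\delta\}.
\]
The condition $|S(u)|\le R$ defines a bounded set that contains the ball $\{|u|\le\alpha R\}$.

\begin{theorem}\label{thm:main}
For all $R>0$ and $0<\delta<1$,
\[
\vol G(R,\delta)\le md\,\big(2R\|A\|+4m\sqrt d\,\kappa\big)^n\,\Lambda_n(\tau),\qquad\text{where}\quad\tau:=\frac{(\sqrt d\,\kappa)^n\,\delta}{\omega R}.
\]
In particular, $\vol G(R,\delta)=O(\delta\log^{n-1}(1/\delta))$ as $\delta\to0$.
\end{theorem}

\begin{proof}
If $\gamma(u)\le\delta$, then $0<|\dual\ell{S(u)}|\le\delta$ for one of the $md$ rows $\ell$ of $K$. We fix $\ell$ and apply \eqref{eq:law} to the indicator function $F$ of $\{y:|y|\le R,\ 0<|\dual\ell y|\le\delta\}$.

Fix $k$ and indices $j_1,\dots,j_k$, and let $a_i=K_{j_i}^\top\theta_i$. Then $[\mathbf a]\le\kappa^k$. If $[\mathbf a,\ell]=0$, then either $\mathbf a$ is dependent or $\dual\ell\cdot$ vanishes on $\mathbf a^\perp$. In both cases $\Phi_F(\mathbf a)=0$. In particular, we may assume $k\le n-1$.

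If $[\mathbf a,\ell]>0$, the projection of $\ell$ onto $\mathbf a^\perp$ has length $b=[\mathbf a,\ell]/[\mathbf a]$. The part of $\mathbf a^\perp$ where $F=1$ lies in a box with one side $2\min\{R,\delta/b\}$ and $n-k-1$ sides $2R$. So in all cases, with $\varphi(0):=1$,
\[
\Phi_F(\mathbf a)\le\kappa^k(2R\|A\|)^{n-k}\,\varphi([\mathbf a,\ell]),\qquad\varphi(x):=\min\Big\{1,\frac{\kappa^k\delta}{Rx}\Big\}.
\]
By the Cauchy--Binet formula, $[\mathbf a,\ell]^2$ is the sum of the squares of the maximal minors of the matrix $(a_1,\dots,a_k,\ell)$. Each of these minors is a multilinear form in $\theta_1,\dots,\theta_k$, and its nonzero coefficients are minors of $K$, up to sign. If all these forms vanish identically, so does $\Phi_F(\mathbf a)$. Otherwise $[\mathbf a,\ell]\ge|p|$ for a form $p$ as in Lemma~\ref{lem:multi}, and
\[
\E\,\varphi([\mathbf a,\ell])\le\E\min\Big\{1,\frac{\tau}{U_1\cdots U_k}\Big\}=\Lambda_{k+1}(\tau)\le\Lambda_n(\tau).
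\]
There are $m^k$ choices of the indices, each with weight $c_d^{-k}\le(2\sqrt d)^k$. Hence
\[
\int F(S(u))\,du\le\Lambda_n(\tau)\sum_{k=0}^{n-1}\frac{(4m\sqrt d\,\kappa)^k}{k!}(2R\|A\|)^{n-k}\le\big(2R\|A\|+4m\sqrt d\,\kappa\big)^n\Lambda_n(\tau).
\]
Summing over $\ell$ gives the estimate, and \eqref{eq:Lambda} gives its asymptotic form.
\end{proof}

We turn to the converse. We say that $K$ \emph{contains a chain of length $r$} if there are a subspace $V_T$ of dimension $r$, linear coordinates $z_1,\dots,z_r$ on it, and indices $j_1,\dots,j_r$ such that
\begin{equation}\label{eq:chain}
|K_{j_i}v|^2=z_i^2+z_{i+1}^2\qquad(v\in V_T,\ i=1,\dots,r,\ z_{r+1}:=0).
\end{equation}
Example~\ref{ex:chain} contains a chain of length $n$, with $T=\emptyset$.

\begin{theorem}\label{thm:lower}
Suppose that $K$ contains a chain of length $r$. For every $A$ and every $R>0$ there is $c>0$ such that $\vol G(R,\delta)\ge c\,\Lambda_r(\delta)$ for $0<\delta<1$. In particular, the order $\delta\log^{n-1}(1/\delta)$ in Theorem~\ref{thm:main} is attained for every $n$.
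\end{theorem}

\begin{proof}
Add to $T$ all $j$ for which $K_j$ vanishes on $V_T$. Then $\Sigma_T$ has full measure in $V_T$. Consider the states $y\in\Sigma_T$ with coordinates $z_i=t_0t_1\cdots t_i$, where $t=(t_1,\dots,t_r)\in(0,1)^r$. Here $t_0\in(0,1]$ is fixed and so small that $|y|\le R$. For $i<r$, the second derivative of $|K_{j_i}\cdot|$ at $y$, in the direction with coordinates $\zeta$, is
\[
\frac{(z_i\zeta_{i+1}-z_{i+1}\zeta_i)^2}{(z_i^2+z_{i+1}^2)^{3/2}}\ge\frac{(\zeta_{i+1}-t_{i+1}\zeta_i)^2}{3z_i}.
\]
The other terms of $H(y)$ are positive semidefinite, and the form $A$ is at least $c_1\zeta_1^2$ with $c_1>0$. The linear forms $\zeta_1$ and $\zeta_{i+1}-t_{i+1}\zeta_i$ constitute a triangular system with unit diagonal. By monotonicity of the determinant,
\[
{\det}_{V_T}(A+H(y))\ge\frac{c_2}{z_1\cdots z_{r-1}}
\]
with $c_2>0$. On the other hand, $dz=t_0\,z_1\cdots z_{r-1}\,dt$ and $0<|K_{j_r}y|=z_r\le t_1\cdots t_r$. So \eqref{eq:strata} gives $\vol G(R,\delta)\ge c\vol\{t\in(0,1)^r:t_1\cdots t_r\le\delta\}$.
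\end{proof}

Next we apply Theorem~\ref{thm:main} to the way in which active indices become inactive. By \eqref{eq:kkt}, the operator $S$ is semialgebraic. For fixed $u$, $h$ and $j$, the function $t\mapsto|K_jS(u+th)|$ therefore either vanishes for all small $t>0$, or is asymptotic to $ct^p$ as $t\searrow0$, with $c>0$ and a rational $p\ge0$ \cite{vdDM}. In the second case we call $p$ an \emph{opening order} at $(u,h)$. Opening orders can be exponentially large. In Example~\ref{ex:chain}, with $u=(1,\dots,1)$ and $h=(0,\dots,0,1)$, the estimates \eqref{eq:rec} and \eqref{eq:prod} give $p\ge2^n-1$ for $j=n$.

\begin{theorem}\label{thm:order}
Let $M\subset\R^n$ be a $C^1$ submanifold of codimension $k\in\{1,\dots,n\}$. For almost every $(u,h)\in M\times\R^n$, all opening orders at $(u,h)$ are at most $k$. This bound is optimal for all $k$ and $n$.
\end{theorem}

\begin{proof}
The exceptional pairs are covered by countably many sets of the form
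\[
X=\{(u,h):u\in M',\ |h|\le R_1,\ \gamma(u+th)\le t^p\ \text{ for all }t=1/i,\ i\ge i_0\},
\]
with $M'\subset M$ compact and $p>k$. For a suitable $R$, we have $u+th\in G(R,t^p)$ for all $(u,h)\in X$ and all these $t$. Let $\HH^{n-k}$ denote Hausdorff measure. By the substitution $x=u+th$ and Fubini's theorem, the measure of $X$ is at most
\[
t^{-n}\int_{G(R,t^p)}\HH^{n-k}\big(\{u\in M':|u-x|\le tR_1\}\big)\,dx\le C\,t^{-k}\vol G(R,t^p).
\]
By Theorem~\ref{thm:main}, this is $O(t^{p-k}\log^{n-1}(1/t))$. Letting $t\to0$ shows that $X$ is a null set.

For optimality, take in Example~\ref{ex:chain} the manifold given by $1<u_i<5/4$ for $i\le n-k$ and $u_i=1$ for $i>n-k$. Let $h$ have positive entries. At the control $u+th$, \eqref{eq:rec} gives $s_i=O(t)$ for $i>n-k$. By \eqref{eq:prod}, $0<|K_nS(u+th)|=O(t^k)$.
\end{proof}

For $k=1$ we obtain a statement about the directional derivative $S'(u;h)$ of \cite{D}.

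\begin{corollary}\label{cor:predict}
For $\HH^{n-1}$-almost every $u\in\NN$ and almost every $h\in\R^n$,
\[
\Ac(S(u+th))=\{j\in\Ac(S(u)):K_jS'(u;h)=0\}\qquad\text{for all small }t>0.
\]
\end{corollary}

\begin{proof}
The set $\NN$ is semialgebraic, and it is null by Rademacher's theorem. Up to an $\HH^{n-1}$-null set it is thus a finite union of $C^1$ hypersurfaces \cite{vdDM}, to which we apply Theorem~\ref{thm:order}. The inclusion ``$\subset$'' holds for every $(u,h)$. If $j$ belongs to the right-hand side, then $|K_jS(u+th)|=o(t)$. Since no opening order exceeds one, this function vanishes for small $t>0$.
\end{proof}

\begin{remark}\label{rem:socp}
These results do not extend to general second-order cone programs. Following Khachiyan's example (see \cite{PT}), let $y$ be the projection of $u$ onto $\{y:y_{i+1}\ge y_i^2\ (i<n),\ y_n\ge0\}$, where $0<u_1<1/2$ and $u_2,\dots,u_n<0$. The distance increases with each of $y_2,\dots,y_n$, so $y_{i+1}=y_i^2$. Minimizing over $y_1$ then gives $0<y_1\le u_1$. Thus $0<y_n\le u_1^{2^{n-1}}$. The margin of the last constraint is doubly exponentially small on this whole open set of data, and it opens with order at least $2^{n-1}$ across a hypersurface.
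\end{remark}

\section{A certified differentiability test}
In this section $A$ is rational and $K$ is an integer matrix. A rational $K$ is reduced to this case by multiplying $E_u$ by a common denominator. The control is accessed through rational approximations of any requested accuracy. Let $L$ bound the binary encoding length of $A$ and $K$, as well as $\log_2(2+|u|)$. By Lemma~\ref{lem:chi}, an admissible integer $C_0$ can be computed in time polynomial in $L$.

The following procedure is a finite precision version of \cite[Algorithm~1]{D}. As in \cite{JV}, it guesses the active set by thresholding and then verifies the guess.

\begin{algorithm}[Certified active set]\label{alg}\leavevmode
\begin{algorithmic}[1]
\FOR{$\ep=2^{-1},2^{-2},\dots$}
\STATE Compute a rational $\tilde y$ with $|\tilde y-S(u)|\le\ep^3/(4C_0^2)$.
\STATE Put $T:=\{j:|K_j\tilde y|\le\ep\}$, and let $\hat y$ be the orthogonal projection of $\tilde y$ onto $V_T$.
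\IF{$|K_j\hat y|\ge\ep$ for all $j\notin T$}
\STATE Compute $D:=\dist\big(u-\Theta(\hat y),(1-\ep)Z_T\big)$ with error at most $\ep^2/(4C_0)$.
\STATE If the computed value is at most $\ep^2/(2C_0)$, stop and return $T$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} stops if and only if $S$ is Fr\'echet differentiable at $u$, and it then returns $\Ac(S(u))$. The number of bit operations is polynomial in $L$ and $\log(1/\min\{\gamma(u),\mu(u)\})$, and hence in $L$ and $\log(2+1/\rho(u))$. The matrix $S'(u)$ can then be computed with error $2^{-b}$, at a cost polynomial in the same quantities and $b$.
\end{theorem}

\begin{proof}
Suppose that the algorithm stops. Then $\Ac(\hat y)=T$ and $D<\ep^2/C_0$. So there is $\hat u\in\Theta(\hat y)+(1-\ep)Z_T$ with $|u-\hat u|<\ep^2/C_0$. By \eqref{eq:fiber} we have $S(\hat u)=\hat y$, and both margins of $\hat u$ are at least $\ep$. Lemma~\ref{lem:stable}, applied at $\hat u$, gives $\Ac(S(u))=T$ and $\mu(u)>0$. Thus $u\notin\NN$.

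Conversely, let $u\notin\NN$ and $y=S(u)$, and suppose that $2\ep\le\min\{\gamma(u),\mu(u)\}$. Since $\kappa|\tilde y-y|<\ep$, we get $T=\Ac(y)$. Then $y\in V_T$, so $|\hat y-y|\le|\tilde y-y|$ and the test in step~4 is passed. As $u-\Theta(y)\in(1-\ep)Z_T$, estimate \eqref{eq:theta} yields
\[
D\le|\Theta(\hat y)-\Theta(y)|\le C_0|\hat y-y|/\ep\le\ep^2/(4C_0).
\]
So the algorithm stops in this round at the latest.

Steps 2 and 5 minimize a convex function over a ball and over a product of balls, respectively. Both functions can be evaluated to any accuracy in polynomial time. The ellipsoid method solves such problems with a number of bit operations polynomial in the input length and in the number of required digits \cite[Theorem~4.3.13]{GLS}. In step~2, strong convexity converts accuracy in the value into accuracy in the minimizer. The other steps are rational linear algebra. So each round costs a polynomial in $L$ and $\log(1/\ep)$. The bound in terms of $\rho(u)$ follows from Theorem~\ref{thm:dist}.

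Finally, $V_T$ is now known exactly. On $V_T$, within distance $\gamma(u)/(2\kappa)$ of $y$, the map $H$ has Lipschitz constant $O(m\kappa^3/\gamma(u)^2)$. Replacing $H(y)$ by $H(y')$ in \eqref{eq:der} changes the solution matrix by at most $\alpha^{-2}\|H(y)-H(y')\|$. It therefore suffices to compute polynomially many digits of $y$.
\end{proof}

\begin{theorem}\label{thm:smoothed}
Let $u_0$ be a rational vector of encoding length at most $L$, and let $\sigma\le1$ be a power of two. Let $u$ be uniformly distributed on $u_0+[-\sigma,\sigma]^n$, its random digits being drawn when needed. Then Algorithm~\ref{alg} stops almost surely, and its expected number of bit operations is polynomial in $L$ and $\log(1/\sigma)$.
\end{theorem}

\begin{proof}
On the cube, $|S(u)|\le R:=1+(|u_0|+\sqrt n)/\alpha$. Markov's inequality and $\E\,U_i^{-1/2}=2$ give $\Lambda_n(\tau)\le2^n\sqrt\tau$. We divide the bound of Theorem~\ref{thm:main} by $(2\sigma)^n$ and add that of Corollary~\ref{cor:mu}. This yields
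\[
\PP\big(\min\{\gamma(u),\mu(u)\}<\delta\big)\le2^{P}\sqrt\delta\qquad(0<\delta<1),
\]
where $P$ is polynomial in $L$ and $\log(1/\sigma)$. Hence $Y:=\log_2(1/\min\{\gamma(u),\mu(u)\})$ satisfies $\PP(Y>2P+2s)\le2^{-s}$ for all $s>0$. Every fixed moment of $Y$ is thus polynomial in $P$, and Theorem~\ref{thm:alg} gives the result.
\end{proof}

\begin{remark}
For fixed $A$, $K$ and bounded $u_0$, the proof gives $P=n\log_2(1/\sigma)+O(1)$. A precision of this order is needed to resolve the gradients. In Example~\ref{ex:chain}, with $u_0=(1+\sigma,\dots,1+\sigma)$ and $\sigma\le1/8$, we have $\gamma(u)\le(8\sigma)^n$ almost surely.
\end{remark}

\section{The discretized Bingham problem}
We finally show that long chains occur in the centered difference scheme, which is used for the Bingham experiment in \cite[Section~6]{D}. Let $N$ be even and $\Omega=\{1,\dots,N\}^2$, and extend grid functions by zero outside $\Omega$. For $p\in\Omega$ put
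\[
K_pv:=\tfrac{N+1}{2}\big(v(p+e_1)-v(p-e_1),\ v(p+e_2)-v(p-e_2)\big),
\]
so that $m=n=N^2$. The matrix $A$ is arbitrary and may be the five-point Laplacian.

\begin{proposition}\label{prop:grid}
For even $N\ge16$, this operator contains a chain of length $r\ge(N-14)^2/12$. Hence, for every $R>0$, there are $c,C>0$ such that, for small $\delta$,
\[
c\,\delta\log^{r-1}(1/\delta)\le\vol G(R,\delta)\le C\,\delta\log^{N^2-1}(1/\delta).
\]
\end{proposition}

\begin{proof}
Call a node even or odd according to the sum of its coordinates. The even nodes are the vertices of a square lattice, rotated by $45^\circ$, whose cells are centered at the odd nodes. For odd $p$, the components of $K_pv$ are the scaled differences along the two diagonals of the cell at $p$. Color the even nodes by the parity of their first coordinate. Opposite corners of a cell have the same color, and adjacent corners have different colors.

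Let $B:=3\lfloor(N-10)/6\rfloor$, and let $b_0\in\{B+5,B+6\}$ be odd. We use lattice coordinates $(s,t)$ for the node $(5+s+t,\,b_0+s-t)$. In the lattice square $[0,B]^2$, consider the path $p_1,\dots,p_r$ that runs through the rows $t=0,3,\dots,B$, joining them alternately along the sides $s=B$ and $s=0$. Then $r\ge B^2/3\ge(N-14)^2/12$. Let $T$ be the set of $p\in\Omega$ for which none of the nodes $p\pm e_1$, $p\pm e_2$ lies on the path.

We claim that $V_T$ consists of the functions supported on the path. These functions clearly belong to $V_T$. Conversely, let $v\in V_T$. All even nodes of $\Omega$ are in $T$. So in each grid row, extended by its two exterior nodes, $v$ is constant on the odd nodes. Since $N$ is even, one of the two exterior nodes is odd. Thus $v=0$ on all odd nodes.

Call a cell free if its center is in $T$. The cells centered in $\Omega$ that do not meet $[0,B]^2$ are free. They include a complete ring around this square and are connected through common edges. Between two consecutive rows of the path lies a corridor of free cells, one cell wide, which opens onto the ring. Hence all free cells are connected through common edges, and every even node of $\Omega$ off the path is a corner of one of them. On a free cell, $v$ agrees at opposite corners. So $v$ is constant on the corners of free cells of each color. The free cell at $(N,1)$ has the exterior corners $(N+1,1)$ and $(N,0)$, which have different colors. Both constants are therefore zero, and the claim follows.

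Use the coordinates $z_i:=\frac{N+1}2v(p_i)$ on $V_T$. Each edge $p_ip_{i+1}$ borders a cell that contains no other vertex of the path; next to a turn, take the outer cell. Its corners $p_i$ and $p_{i+1}$ lie on different diagonals. There is also a cell that meets the path only in $p_r$. The centers of these cells satisfy \eqref{eq:chain}. The volume bounds now follow from Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\section{Conclusions}
Nonzero gradients of a TV solution can be doubly exponentially small in the number of unknowns. They obey, however, a sharp lower bound of order $\rho(u)^n$, and in measure they are no worse than a product of $n$ uniform variables. This justifies, at almost every point of nondifferentiability, updating the active set from the directional derivative. It also makes the exact active set computable in expected polynomial time after a random perturbation of the control, even an exponentially small one.

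The constants in the volume estimate grow exponentially with the dimension, so no mesh independence is claimed. The probabilistic statements concern random controls. Minimizers of an optimal control problem may lie in $\NN$, and there Algorithm~\ref{alg} does not stop.

\end{document}
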